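# Locally Sampled Matrix Completion has No Spurious Local Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proofs that matrix completion has no spurious local minima compare the observed entries with the whole matrix, so they need observations spread over all of it. We show that this requirement can be removed. Suppose a $d\times d$ positive semidefinite matrix of rank $r$, with known diagonal, is sampled at random only on small well-conditioned patches. Examples are narrow bands, geometric graphs and weakly linked clusters. Then a least-squares objective with $O(r)$ columns has no spurious local minima. The number of columns does not depend on $d$, or on the diameter or spectral gap of the pattern, and $O(r\log d+r^2)$ entries per row suffice. The result is stable under arbitrary noise in the sampled entries. Extra columns are necessary, since $r+3$ can fail. In rank one, five columns work for every pattern and four do not. In rank two, no fixed number of columns works for every pattern.

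## 1 Introduction

In positive semidefinite matrix completion, one sees the entries of $M=ZZ^\top$, $Z\in\mathbb R^{d\times r}$, on a set $\Omega$ and wants the rest. The usual method runs local search on the squared error between $XX^\top$ and $M$ over $\Omega$. Ge, Lee and Ma [GLM16] explained why this needs no careful initialization. If $\Omega$ is uniformly random and long rows of $X$ are penalized, then every local minimum is global.

Their proof first treats the fully observed matrix, using only inequalities that are linear in the indicator $\mathbf 1_\Omega$. The law of large numbers then carries each inequality over to the sampled matrix. This step averages over all $d^2$ positions, so it needs the graph $\Omega$ to be an expander. Many patterns are not. If two variables are measured together only when they are close in time or space, most of the matrix has no chance of being observed.

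However, inequalities that are linear in $\mathbf 1_\Omega$ can also be *added up* over pieces of $\Omega$, however the pieces are arranged. This suggests a question:

*On how small a piece of $\Omega$ can the absence of spurious local minima be proved?*

We show that small random patches suffice once $X$ has $O(r)$ columns, so the global shape of $\Omega$ is irrelevant. In rank one no randomness is needed at all, while in rank two some local structure is indispensable.

### 1.1 Main results

We optimize over $X\in\mathbb R^{d\times k}$ and call $k$ the *width*. We assume that the diagonal of $M$ is known, as it is for correlation matrices. For $k>r$ this is needed for uniqueness, since $M+te_ie_i^\top$ has the same off-diagonal entries as $M$. After removing zero rows and rescaling, the rows $z_i$ of $Z$ are unit vectors.

Let $\Omega$ be a symmetric set of off-diagonal positions, with $\deg(i)\ge1$ of them in row $i$. The objective is

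$$
f(X)=\frac12\sum_{(i,j)\in\Omega}\big(M_{ij}-\langle x_i,x_j\rangle\big)^2+\frac32\sum_{i=1}^d \deg(i)\big(\|x_i\|^2-1\big)^2. \tag{1.1}
$$

The second term replaces the row-norm regularizer of [GLM16]. Our assumption on $Z$ is a local version of theirs.

**Assumption 1.** The indices are partitioned into *cells* $I_a$ with $m\le |I_a|\le 2m$. For some $\sigma>0$ and every cell,

$$
\sigma I\preceq \Sigma_a:=\frac1{|I_a|}\sum_{i\in I_a}z_iz_i^\top\preceq \kappa\sigma I .
$$

Independent isotropic rows satisfy this with high probability, with $\kappa=2$, once $m\gtrsim r\log d$. The cells appear only in the analysis.

Informally, sampling is *locally uniform* if each cell, and certain pairs of cells, are sampled at random, and all other observations join cells that are linked by short chains of such pairs. Assumption 2 in Section 5 makes this precise with a parameter $\beta$. This parameter is a constant for bands, for geometric patterns in fixed dimension, and for diagonally dominant block models on any graph.

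**Theorem 1.1 (informal).** *Suppose the sampling is locally uniform at rate $p\gtrsim(\kappa r\log d+\kappa^2r^2)/m$, and $k\gtrsim\beta\kappa^3r$. Then with high probability every local minimum of (1.1) has $f(X)=0$. If the graph of cells is connected, then $XX^\top=M$.*

For constant $r$ and $\kappa$, this covers a band of width $O(\log d)$ with a constant number of columns. The precise version, Theorem 5.1, includes noise and approximate local minima. It implies recovery in polynomial time from any starting point.

The second result shows that both the extra columns and the local structure are needed.

**Theorem 1.2 (informal).**

1. *In rank one, width $k$ excludes spurious local minima for every $\Omega$ if and only if $k\ge5$.*
2. *In every rank, locally uniform sampling can produce spurious local minima when $r\le k\le r+3$.*
3. *In rank two, every width $k\ge2$ has an instance with a spurious local minimum.*

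### 1.2 Related Work

**Matrix Completion.** For uniform sampling, the theorem of [GLM16] was sharpened in [GJZ17, CL19]. For unit rows, Chen and Li [CL19] need $O(\kappa r\log d+\kappa^2r^2)$ entries per row. We obtain the same count without global uniformity, at the price of a known diagonal and a larger width.

For non-uniform patterns, spurious local minima at $k=r$ were constructed in [CG18, YZLS22]. Cheng and Ge [CG18] remove them by reweighting, but they require $\Omega$ to contain a uniform sample of the whole matrix. Overlapping principal submatrices can be stitched together by a dedicated algorithm [BY14], which gives no information about the landscape.

**Non-convex Optimization.** General guarantees for factorized semidefinite programs need a width of order the square root of the number of constraints [BVB16]. Zhang [Zha22] shows that $k>\frac14(L/\mu-1)^2r$ suffices for $L$-smooth, $\mu$-strongly convex losses, but missing entries make $\mu=0$. Under restricted strong convexity, extra columns can even create spurious minima [MZ26]. They are known to help when recovering points from all their pairwise distances [CMRB25]; see also [Cri26].

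The closest results concern synchronization. Markdahl, Thunberg and Gonçalves [MTG18] study unit vectors on an arbitrary graph. If the rows are *constrained* to the sphere, sufficiency of $k\ge5$ in rank one follows from their Remark 9 and Proposition 16. Our warm-up extends this to the penalized objective.

McRae and Boumal [MB24] prove that orthogonal synchronization has no spurious local minima on any connected graph when $k\ge r+2$. There, each edge reveals a whole orthogonal matrix, the variables are constrained to be orthonormal, and the loss is linear in $XX^\top$. We adapt their random test direction to scalar observations and unconstrained variables.

Topological obstructions like those in Section 6 appear in [Whi88, Mar21].

## 2 Preliminaries

### 2.1 Notations

Rows are written as column vectors, $\|A\|$ is the spectral norm, and $A^+$ is the pseudoinverse. Sums over $i,j$ run over ordered pairs.

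To allow noise, we replace $M$ in (1.1) by $\widehat M=M+N$, where $N$ is symmetric and supported on $\Omega$. We assume $|\widehat M_{ij}|\le1$, since clipping only reduces the noise. Put

$$
E=M-XX^\top,\qquad \rho=E+N .
$$

Let $w_{ij}=\mathbf 1_{(i,j)\in\Omega}$ for $i\ne j$, and let $w_{ii}=3\deg(i)$. Write

$$
\|A\|_w^2=\sum_{i,j}w_{ij}A_{ij}^2,\qquad F=F(X)=\|E\|_w^2 .
$$

Thus $f=\frac12\|\rho\|_w^2$, and $f=F/2$ without noise.

### 2.2 Necessary conditions for Optimality

**Definition 2.1.** A point $X$ is an *$\varepsilon$-second-order point* if $\|\nabla f(X)\|_F\le\varepsilon$ and $\nabla^2f(X)\succeq-\varepsilon I$.

Every local minimum is a $0$-second-order point. Expanding $f(X+V)$ gives the gradient in row $i$ and the Hessian:

$$
\nabla_if=-2\sum_jw_{ij}\rho_{ij}x_j, \tag{2.1}
$$

$$
\nabla^2f[V,V]=\sum_{i,j}w_{ij}\Big[\big(\langle v_i,x_j\rangle+\langle v_j,x_i\rangle\big)^2-2\rho_{ij}\langle v_i,v_j\rangle\Big]. \tag{2.2}
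$$

## 3 Proof Strategy: one test direction for all patches

Under uniform sampling, one can compare $X$ with a single rotated copy of $Z$. On a long band this is not useful, because $X$ can fit well everywhere while the best rotation drifts along the band.

We therefore give each row its own *frame* $T_i\in\mathbb R^{r\times k}$, chosen so that $x_j\approx T_i^\top z_j$ for $j$ near $i$. Let $U\in\mathbb R^{r\times k}$ have independent standard Gaussian entries. We test the Hessian on the matrix $V$ with rows

$$
v_i=U^\top z_i-T_i^\top Ux_i .
$$

When $x_i=T_i^\top z_i$ exactly, this moves the frame in the direction $U-T_iU^\top T_i$ used in [MB24]. Define

$$
g_{ij}=z_j-T_ix_j,\qquad \tau_{ij}=\tfrac12\|T_i-T_j\|_F^2,\qquad h_{ij}=4\langle g_{ij},T_ix_i\rangle+2\tau_{ij}\langle x_i,x_j\rangle .
$$

**Lemma 3.1.** *Let $c_i=\frac12(k+\|T_i\|_F^2)x_i-T_i^\top T_ix_i$. For every $X$ and all frames,*

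$$
\mathbb E\,\nabla^2f[V,V]-2\sum_i\langle c_i,\nabla_if\rangle
=\sum_{i,j}w_{ij}\Big[\|g_{ij}x_i^\top+g_{ji}x_j^\top\|_F^2+\rho_{ij}h_{ij}-2k\rho_{ij}E_{ij}\Big]. \tag{3.1}
$$

*Proof.* We have

$$
\langle v_i,x_j\rangle+\langle v_j,x_i\rangle=\langle U,\;g_{ij}x_i^\top+g_{ji}x_j^\top\rangle,
$$

whose second moment is the first term in brackets. Next, $\mathbb E\,UU^\top=kI$, $\mathbb E\,UT^\top U=T$ and $\mathbb E\,U^\top AU=\operatorname{tr}(A)I$. Hence

$$
\mathbb E\langle v_i,v_j\rangle=kM_{ij}-\langle z_j,T_ix_i\rangle-\langle z_i,T_jx_j\rangle+\langle T_i,T_j\rangle\langle x_i,x_j\rangle .
$$

Substituting the definitions of $E$, $g$ and $\tau$ turns the right side into

$$
kE_{ij}-\langle g_{ij},T_ix_i\rangle-\langle g_{ji},T_jx_j\rangle-\tau_{ij}\langle x_i,x_j\rangle+\langle c_i,x_j\rangle+\langle c_j,x_i\rangle .
$$

Multiply by $-2w_{ij}\rho_{ij}$ and sum, using the symmetry of $w$ and $\rho$. By (2.1), the last two terms contribute $2\sum_i\langle c_i,\nabla_if\rangle$. ∎

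At a local minimum the left side of (3.1) is nonnegative. The right side is linear in $w$. Without noise, its last term sums to $-2kF$, and no other term contains a factor $k$. So it is enough to bound the other terms by a multiple of the loss on nearby entries. The width then only has to exceed a local constant.

## 4 Warm-up: Rank-1 Case

In rank one, each row can serve as its own frame.

**Theorem 4.1.** *Let $r=1$, $N=0$ and $k\ge5$. For every $\Omega$, every $0$-second-order point has $f(X)=0$.*

*Proof.* By changing the signs of rows, we may assume $z_i=1$. Put $s_i=\|x_i\|^2-1$ and $T_i=x_i^\top$. Then

$$
g_{ij}=E_{ij},\qquad \tau_{ij}=E_{ij}+\tfrac12(s_i+s_j),\qquad \|x_i+x_j\|^2=4+s_i+s_j-2E_{ij}.
$$

The first order condition gives

$$
\sum_jw_{ij}E_{ij}\langle x_i,x_j\rangle=0\quad\text{for every }i. \tag{4.1}
$$

So the part $\frac12(s_i+s_j)$ of $\tau_{ij}$ contributes nothing to (3.1), and

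$$
0\le\sum_{i,j}w_{ij}E_{ij}^2(10-2k+6s_i-4E_{ij})\le\sum_{i,j}w_{ij}E_{ij}^2(6s_i-4E_{ij}). \tag{4.2}
$$

Let $t_i=\max(s_i,0)$ and $S=\sum_\Omega|E_{ij}|^3$. Separating the diagonal term in (4.1) gives

$$
3\deg(i)\,s_i(1+s_i)=\sum_{j:(i,j)\in\Omega}E_{ij}(1-E_{ij})\le\sum_{j:(i,j)\in\Omega}|E_{ij}| .
$$

By Jensen's inequality, $\sum_i\deg(i)t_i^3\le S/27$. This has three consequences.

- The diagonal terms on the right of (4.2) total $30\sum_i\deg(i)s_i^3\le30S/27$.
- By Hölder's inequality, $6\sum_\Omega E_{ij}^2s_i\le6S^{2/3}(S/27)^{1/3}=2S$.
- Since $-E_{ij}\le(t_i+t_j)/2$, the negative $E_{ij}$ contribute at most $S/27$ to $S$. Hence $\sum_\Omega E_{ij}^3\ge25S/27$.

Thus (4.2) gives $0\le-16S/27$, so $S=0$. Now all rows have norm at most one, and $\langle x_i,x_j\rangle=1$ on $\Omega$. Hence all rows have norm one and $f(X)=0$. ∎

## 5 Rank-r case

Throughout, Assumption 1 holds and $\nu=\kappa r$. Since $\operatorname{tr}\Sigma_a=1$, we have $1/\sigma\le\nu$.

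Let $G$ be a graph on the cells, with a loop at every cell. The *patch* of an edge $e=\{a,b\}$ is $I_e=I_a\cup I_b$. Each pair $\{i,j\}$ of distinct indices is observed independently with probability $p_{ij}$.

**Assumption 2 (locally uniform sampling at rate $p$).** There are rates $q_e\ge p$ on the edges of $G$, and numbers $\bar p_{ab}=\bar p_{ba}\in\{0\}\cup[p,1]$, with two properties.

(a) For distinct $i\in I_a$ and $j\in I_b$,

$$
\sum_{e:\ i,j\in I_e}q_e\le p_{ij}\le\bar p_{ab}.
$$

(b) Each pair $\{a,b\}$ with $\bar p_{ab}>0$ is joined by a path $\gamma_{ab}$ in $G$, which is the loop if $a=b$. For every edge $e$,

$$
\sum_{\{a,b\}:\ e\in\gamma_{ab}}|\gamma_{ab}|^3\,\bar p_{ab}\le\beta q_e .
$$

The loops force $\beta\ge1$. Pairs of cells with $\bar p_{ab}=0$ impose no condition. Here are the main examples.

- **Uniform sampling.** Use one cell, with $\beta=1$.
- **Block models.** Let $p_{ij}=p_{ab}$, where $p_{aa}\ge\max(2p,\sum_{b\ne a}p_{ab})$ and each nonzero $p_{ab}$ is at least $2p$. Taking $q_{\{a,b\}}=p_{ab}/2$ gives $\beta=2$. The graph of cells and the ratios between the probabilities are otherwise arbitrary.
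- **Bands.** Let $p_{ij}=3p$ for $|i-j|\le4m$, and $0$ otherwise. Take intervals as cells, a path as $G$, and $q_e=p$. Each $\gamma_{ab}$ has length at most four, so $\beta$ is an absolute constant.
- **Geometric patterns.** Let each cell have at most $\Delta$ neighbors. Suppose $p_{ij}\ge(\Delta+1)p$ on equal or adjacent cells, $p_{ij}\le Bp$ everywhere, and $p_{ij}=0$ beyond distance $\ell$ in $G$. Then $\beta$ depends only on $\Delta$, $B$ and $\ell$.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds. Suppose Assumptions 1 and 2 hold with*

$$
p\ge\frac{C(\nu\log d+\nu^2)}m,\qquad k\ge C\beta\kappa^3r .
$$

*With probability at least $1-d^{-5}$, for every noise matrix $N$ and every $\varepsilon\in[0,1]$, each $\varepsilon$-second-order point satisfies*

$$
\|M-XX^\top\|_w^2\le3\|N\|_F^2+10d\varepsilon. \tag{5.1}
$$

*If $G$ is connected, then on the same event every $X$ satisfies*

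$$
\|M-XX^\top\|_F^2\le32\kappa^2d^5\,\|M-XX^\top\|_w^2. \tag{5.2}
$$

Taking $N=0$ and $\varepsilon=0$ gives Theorem 1.1.

We measure errors block by block. Define

$$
\eta_{ab}=\frac{\|E_{I_a\times I_b}\|_F}{\sqrt{|I_a||I_b|}},\qquad \delta_{ab}=\max(\eta_{aa},\eta_{ab},\eta_{bb}),\qquad \bar F=m^2\sum_{a,b}\bar p_{ab}\delta_{ab}^2,
$$

and write $\delta_e=\delta_{ab}$ for $e=\{a,b\}$. Randomness enters only through the next lemma, which is proved in Appendix A.

**Lemma 5.2.** *For $p$ as in Theorem 5.1, with probability at least $1-d^{-5}$, all degrees are positive and the following hold.*

*(i) Each $j\in I_b$ has at most $4m\bar p_{ab}$ neighbors in $I_a$.*

*(ii) For all $a,b$, we have $\sum_{\Omega\cap(I_a\times I_b)}M_{ij}^2\le8m^2\kappa\sigma\bar p_{ab}$.*

*(iii) For every $X$ of every width, $m^2\sum_eq_e\delta_e^2\le2F$.*

We work on this event. As in [GLM16], the regularizer keeps the rows short.

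**Lemma 5.3.** *If $\|\nabla f(X)\|_F\le1$, then $\|x_i\|^2\le2$ for all $i$.*

*Proof.* Put $t=\|x_i\|^2$ and take the inner product of (2.1) with $x_i$. Since $(\widehat M_{ij}-y)y\le1/4$ for all real $y$,

$$
3\deg(i)\,t(t-1)\le\tfrac14\deg(i)+\tfrac12\sqrt t .
$$

This fails for $t>2$. ∎

Next we show that errors grow only polynomially along a chain of patches. This uses the positive semidefiniteness of $XX^\top$.

**Lemma 5.4.** *For cells $a_0,\dots,a_\ell$ with $\ell\ge1$, put $\delta_t=\delta_{a_ta_{t+1}}$. Then*

$$
\delta_{a_0a_\ell}^2\le4\kappa^2\ell^3\sum_{t<\ell}\delta_t^2 .
$$

*Consequently, $\bar F\le16\beta\kappa^2F$.*

*Proof.* Let $R_t$ select the rows in $I_{a_t}$ and divide them by $\sqrt{|I_{a_t}|}$. Define

$$
P_0=R_0,\qquad P_t=(R_0Z)(R_tZ)^+R_t\quad(t>0),
$$

$$
Q_\ell=R_\ell,\qquad Q_t=(R_\ell Z)(R_tZ)^+R_t\quad(t<\ell).
$$

The factors in front of $R_t$ have norm at most $\sqrt\kappa$. Therefore $\|PEQ^\top\|_F\le\kappa\delta_t$ whenever $P,Q\in\{P_t,P_{t+1},Q_t,Q_{t+1}\}$.

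The differences $P_t'=P_{t+1}-P_t$ and $Q_t'=Q_{t+1}-Q_t$ annihilate $Z$. Between two such differences, $E$ may be replaced by $-XX^\top$. Apply the inequality $\|AB^\top\|_F^2\le\|AA^\top\|_F\|BB^\top\|_F$ to $A=P_s'X$ and $B=Q_t'X$. It gives

$$
\|P_s'EQ_t'^\top\|_F\le\|P_s'EP_s'^\top\|_F^{1/2}\,\|Q_t'EQ_t'^\top\|_F^{1/2}\le4\kappa\sqrt{\delta_s\delta_t}.
$$

Telescoping twice,

$$
P_0EQ_\ell^\top=P_0EQ_1^\top+\sum_{t=1}^{\ell-1}P_tEQ_t'^\top-\sum_{0\le s<t<\ell}P_s'EQ_t'^\top .
$$

Hence $\eta_{a_0a_\ell}\le2\kappa(\sum_t\sqrt{\delta_t})^2$. The same bound holds for $\eta_{a_0a_0}\le\delta_0$ and $\eta_{a_\ell a_\ell}\le\delta_{\ell-1}$. Hölder's inequality gives the first claim.

Apply this claim to the paths $\gamma_{ab}$. By Assumption 2(b) and Lemma 5.2(iii),

$$
\bar F\le8\beta\kappa^2m^2\sum_eq_e\delta_e^2\le16\beta\kappa^2F. \qquad ∎
$$

We choose the frames by least squares. Let $Z_a$ and $X_a$ consist of the rows in $I_a$, and set $T_i=T_a:=Z_a^+X_a$ for $i\in I_a$. Then

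$$
g_{ij}=Z_a^+E_{I_a\times\{j\}},\qquad H_{ab}:=I-T_aT_b^\top=Z_a^+E_{I_a\times I_b}(Z_b^+)^\top .
$$

Also $\tau_{ij}=\operatorname{tr}(H_{ab}-\frac12H_{aa}-\frac12H_{bb})$ for $i\in I_a$ and $j\in I_b$. Since $\|Z_a^+\|^2\le1/(\sigma|I_a|)$, every $X$ satisfies

$$
\|g_{ij}\|^2\le\frac{\nu}{|I_a|}\sum_{l\in I_a}E_{lj}^2,\qquad \|H_{ab}\|_F\le\frac{\eta_{ab}}\sigma,\qquad \tau_{ij}\le\frac{2\sqrt r\,\delta_{ab}}\sigma. \tag{5.3}
$$

**Lemma 5.5.** *If $\|x_i\|^2\le2$ for all $i$, then*

$$
\sum_{i,j}w_{ij}\|g_{ij}x_i^\top+g_{ji}x_j^\top\|_F^2\le256\,\nu\bar F,\qquad \|h\|_w\le57\nu\sqrt{\bar F}+8\nu\sqrt F .
$$

*Proof.* By (5.3) and Lemma 5.2(i),

$$
\sum_\Omega\|g_{ij}\|^2\le\sum_{a,b}4m\bar p_{ab}\,\nu|I_b|\eta_{ab}^2\le8\nu\bar F .
$$

For $i\in I_a$ we have $\deg(i)\le4m\sum_b\bar p_{ab}$, so

$$
\sum_i3\deg(i)\|g_{ii}\|^2\le\sum_{a,b}12m\bar p_{ab}\,\nu|I_a|\eta_{aa}^2\le24\nu\bar F .
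$$

Thus $\sum w_{ij}\|g_{ij}\|^2\le32\nu\bar F$. The first claim follows, because each squared norm in it is at most $4\|g_{ij}\|^2+4\|g_{ji}\|^2$.

For the second claim, note that $\|T_a\|_F^2\le2\nu$. Hence $\|T_ix_i\|\le2\sqrt\nu$ and $\tau_{ij}\le4\nu$. Since $\tau_{ii}=0$, (5.3) and Lemma 5.2(ii) give

$$
\sum_{i,j}w_{ij}\tau_{ij}^2M_{ij}^2\le\frac{32\kappa r}{\sigma}\bar F\le32\nu^2\bar F .
$$

Write $\langle x_i,x_j\rangle=M_{ij}-E_{ij}$ in the definition of $h$. The triangle inequality yields

$$
\|h\|_w\le8\sqrt\nu\sqrt{32\nu\bar F}+2\nu\sqrt{32\bar F}+8\nu\sqrt F. \qquad ∎
$$

*Proof of Theorem 5.1.* Let $X$ be an $\varepsilon$-second-order point. By Lemmas 5.3–5.5 and $k\ge C\beta\kappa^2\nu$, the first term on the right of (3.1) sums to at most $kF/4$, and $\|h\|_w\le k\sqrt F/4$. Moreover,

$$
\|\rho\|_w\le\sqrt F+\|N\|_F,\qquad \sum w_{ij}\rho_{ij}E_{ij}\ge F-\|N\|_F\sqrt F .
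$$

So the right side of (3.1) is at most

$$
k\Big(\tfrac94\|N\|_F\sqrt F-\tfrac32F\Big)\le k\Big(\tfrac{27}{16}\|N\|_F^2-\tfrac34F\Big).
$$

On the left side, $\mathbb E\|v_i\|^2\le2k+8\nu\le4k$ and $\|c_i\|\le\sqrt2(k/2+3\nu)\le\sqrt2k$. The left side is therefore at least $-7kd\varepsilon$. Comparing the two bounds proves (5.1).

If $G$ is connected and has $L\le d/m$ cells, any two cells are joined by a path of length at most $L$. By Lemmas 5.4 and 5.2(iii),

$$
\|E\|_F^2\le4m^2\sum_{a,b}\delta_{ab}^2\le16\kappa^2L^5m^2\sum_e\delta_e^2\le32\kappa^2L^5F/p .
$$

Since $p\ge1/m$, this proves (5.2). ∎

**Finding a solution.** Suppose a nonnegative function has an $L_2$-Lipschitz Hessian on a convex neighborhood of its initial sublevel set. Then cubic regularization finds an $\varepsilon$-second-order point in $\operatorname{poly}(L_2,f(X_0),1/\varepsilon)$ steps [NP06]. Our $f$ is a quartic polynomial, and the regularizer bounds its sublevel sets, so $L_2\le\operatorname{poly}(d,f(X_0))$. For $N=0$ and connected $G$, the method therefore recovers $M$ to Frobenius error $\epsilon'$ from any $X_0$, in time $\operatorname{poly}(d,k,f(X_0),1/\epsilon')$.

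## 6 Lower Bounds

In this section $N=0$. Both constructions trap $X$ in the wrong homotopy class.

**Lemma 6.1.** *Let $\chi$ be a locally constant function on $\{F\le\theta\}$. Suppose $F(X^0)<\theta$, and no zero of $F$ has the value $\chi(X^0)$. Then $F$ has a local minimum with positive value.*

*Proof.* Minimize $F$ over the compact set $\{F\le\theta,\ \chi=\chi(X^0)\}$. The minimum is positive and less than $\theta$, so the set contains a neighborhood of the minimizer. ∎

**Theorem 6.2.** *Let $r\le k\le r+3$. There is $L=L(r,k,\kappa)$ such that the following holds for all large $m$ and every $Z$ satisfying Assumption 1 with $L$ cells. There is a sampling law satisfying Assumption 2, with $G$ connected, $\beta$ an absolute constant and $p$ as in Theorem 5.1, under which $f$ has a spurious local minimum with probability at least $1-d^{-5}$.*

*Proof.* Put $n=k-r$ and $\xi=c/\nu^2$, where $c$ is a small absolute constant. Take $p=C(\nu\log d+\nu^2)/m$. All probabilities below are at most one when $m$ is large.

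If $n\ge1$, triangulate $S^n$ with $O(\xi^{-n})$ vertices $u_a$, edges of length $O(\xi)$, and degrees at most an absolute constant $\Delta$. A radial projection of a triangulated grid on the boundary of a cube will do. Assign one cell to each vertex. Let $G$ consist of the edges and loops, all at rate $q=p$. Set $p_{ij}=(\Delta+1)q$ on equal or adjacent cells, and $0$ elsewhere. Then $\beta=\Delta+1$.

If $n=0$, use two cells with $u_a=\pm1$. Give the loops rate $q=p/\xi$, and join the cells by an edge of $G$ with rate $\xi q$. Set $p_{ij}=2q$ within cells and $\xi q$ between them. Then $\beta=2$.

Work on the event of Lemma 5.2, and put $\theta=qm^2/(8\nu^2)$. If $F(X)\le\theta$, then Lemma 5.2(iii) and (5.3) give $\|I-T_aT_b^\top\|\le1/2$ whenever $a$ and $b$ lie in a common simplex of $S^n$. Every convex combination $T$ of the frames of a simplex therefore satisfies $\|I-TT^\top\|\le1/2$. Linear interpolation defines a map

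$$
\phi_X:S^n\to\{T\in\mathbb R^{r\times k}:\operatorname{rank}T=r\}.
$$

Its homotopy class $\chi(X)$ is locally constant in $X$. If $F(X)=0$, then (5.3) shows that all frames agree, so $\phi_X$ is constant.

Now define

$$
T(u)=\begin{pmatrix}I_{r-1}&0\\0&u^\top\end{pmatrix},\qquad x_i^0=T(u_a)^\top z_i\quad(i\in I_a).
$$

The map $\phi_{X^0}$ is homotopic to $u\mapsto T(u)$, which is not null-homotopic. For $n=0$, this follows from the sign of the determinant. For $n\ge1$, the target deformation retracts onto the Stiefel manifold $V_r(\mathbb R^k)$, and this map generates the nonzero group $\pi_{k-r}(V_r(\mathbb R^k))$ [Ste51, §25.6].

At $X^0$ we have $|E_{ij}|\le1-\langle u_a,u_b\rangle$ for $i\in I_a$ and $j\in I_b$. By Lemma 5.2(i), $F(X^0)=O(qm^2\xi^{4-n})$ if $n\ge1$, and $F(X^0)=O(qm^2\xi)$ if $n=0$. Since $n\le3$, both are less than $\theta$ for small $c$. Lemma 6.1 applies. ∎

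The case $r=1$, together with Theorem 4.1, shows that five is the exact threshold in rank one.

**Theorem 6.3.** *For every $k\ge2$, there are a rank-two matrix $M$ and a pattern $\Omega$ for which $f$ has a spurious local minimum at width $k$.*

*Proof.* Put $\alpha_0=\pi/12$. Triangulate $S^{k-1}$ by geodesic simplices, with adjacent vertices $u_a,u_b$ at angle at most $2\alpha_0$. For $k=2$, use the regular 12-gon.

Create one index for each vertex $a$ and one for each edge $e$. For $\alpha\in[0,\alpha_0]$, set $z_a=(1,0)$ and $z_e=(\cos\alpha,\sin\alpha)$. Observe the pairs $\{a,e\}$ with $a\in e$, and write $F_\alpha$ for the resulting $F$.

Suppose $F_\alpha(X)\le\theta:=10^{-4}$. Then $\|x_a\|^2\ge0.99$ and $\|x_a-x_e\|^2<0.11$ for $a\in e$. Hence $\langle x_a,x_b\rangle>0$ for equal or adjacent vertices. Interpolating the $x_a$ gives a map $S^{k-1}\to\mathbb R^k\setminus\{0\}$. Its degree is locally constant in $X$ and does not depend on $\alpha$.

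Let $\mathcal A$ be the set of $\alpha$ for which $F_\alpha$ has a zero of degree one. It is closed, by compactness. It contains $\alpha_0$: take $x_a=u_a$, and choose a unit vector $x_e$ at angle $\alpha_0$ from both ends of $e$. It does not contain $0$, since all rows agree at a zero of $F_0$.

Thus $\alpha_*=\min\mathcal A$ is positive. Let $X^0$ be a zero of $F_{\alpha_*}$ of degree one. For $\alpha$ slightly below $\alpha_*$, we have $F_\alpha(X^0)<\theta$, while $F_\alpha$ has no zero of degree one. Lemma 6.1 applies. ∎

## 7 Conclusions

With a known diagonal, the absence of spurious local minima in matrix completion follows from local properties of the sampling pattern. A constant factor in the width replaces expansion.

Several questions remain. For bounded $\beta$ and $\kappa$, the necessary width lies between $r+4$ and $O(r)$. Does $r+O(1)$ suffice? Can the term $r^2$ in the sample size be removed? Is there an analogue for rectangular matrices, where no diagonal is available?

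## A Concentration inequality

We first show that on one patch, the observed entries and the diagonal control the whole error. Nothing is assumed about the width or the row norms of $X$.

**Theorem A.1.** *Let $n\le d$, and let $z_1,\dots,z_n\in\mathbb R^r$ be unit vectors with $\Sigma=\frac1n\sum_iz_iz_i^\top\succeq I/\nu$. Let $B$ be the adjacency matrix of $G(n,q)$, where $D:=qn\ge C(\nu\log d+\nu^2)$. With probability at least $1-d^{-10}$, all degrees are at least $D/2$, and every matrix $E=ZZ^\top-XX^\top$ satisfies*

$$
q\|E\|_F^2\le2\sum_{i,j}B_{ij}E_{ij}^2+\sum_i\deg_B(i)E_{ii}^2 .
$$

*Proof.* Put $W=B-q\mathbf 1\mathbf 1^\top$ and $u_i=\Sigma^{-1/2}z_i$. Then $\|u_i\|^2\le\nu$ and $\sum_iu_iu_i^\top=nI$. We use two standard bounds.

- Let an $n\times n$ symmetric matrix have independent centered entries bounded by one, with variances summing to at most $D$ in each row. Its norm exceeds $C_0\sqrt D+t$ with probability at most $ne^{-t^2/C_0}$, for an absolute constant $C_0$ [BvH16, Corollary 3.12 and Remark 3.13].
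- Consider a sum of independent centered symmetric $r\times r$ matrices, each of norm at most $R$, whose total variance has norm at most $v$. Its norm exceeds $t$ with probability at most $2r\exp(-t^2/(2v+2Rt/3))$ [Tro12].

Apply the first bound to $W+qI$. Apply the second to $\sum_{i\ne j}W_{ij}u_iu_i^\top$, with $R=\nu$, $v=\nu D$ and $t=D/20$. The omitted term $i=j$ has norm at most $\nu\le D/20$. Together with Chernoff's bound, this shows that with the stated probability, for all $j$,

$$
\|W\|=O(\sqrt D),\qquad \Big\|\sum_iW_{ij}u_iu_i^\top\Big\|\le\frac D{10},\qquad \deg_B(j)\ge\frac D2. \tag{A.1}
$$

The rest is deterministic. As in [BJ14, CL19], we use the fact that for any vectors $\phi_i$ and $\psi_j$,

$$
\Big|\sum_{i,j}W_{ij}\langle\phi_i,\psi_j\rangle\Big|\le\|W\|\Big(\sum_i\|\phi_i\|^2\Big)^{1/2}\Big(\sum_j\|\psi_j\|^2\Big)^{1/2}. \tag{A.2}
$$

**Decomposition.** Let $\widetilde Z$ have rows $u_i$, and let $\Pi=\widetilde Z\widetilde Z^\top/n$ be the projection onto its column space. Set $Y=(I-\Pi)X$ and $A=(I-\Pi/2)E\widetilde Z/n$, with rows $y_i$ and $a_i$. Then

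$$
E_{ij}=\langle u_i,a_j\rangle+\langle a_i,u_j\rangle-\langle y_i,y_j\rangle. \tag{A.3}
$$

Put

$$
\omega^2=\frac{\|E\|_F^2}n,\qquad \zeta^2=\sum_iE_{ii}^2,\qquad s^2=\sum_i\|y_i\|^4 .
$$

We have $\|A\|_F\le\omega$ and $\|YY^\top\|_F\le\|E\|_F$. The diagonal of (A.3) gives

$$
s\le2\sqrt\nu\,\omega+\zeta. \tag{A.4}
$$

We now expand $\sum W_{ij}E_{ij}^2$ using (A.3).

**Square terms.** By (A.1), and by (A.2) with $\phi_i=u_i\otimes a_i$ and $\psi_j=a_j\otimes u_j$,

$$
\Big|\sum W_{ij}\big(\langle u_i,a_j\rangle+\langle a_i,u_j\rangle\big)^2\Big|\le\Big(\frac D5+2\nu\|W\|\Big)\omega^2 .
$$

Taking $\phi_i=\psi_i=y_i\otimes y_i$ gives $|\sum W_{ij}\langle y_i,y_j\rangle^2|\le\|W\|s^2$.

**Cross term.** The remaining term is $-4\sum W_{ij}\langle u_i,a_j\rangle\langle y_i,y_j\rangle$. Let $S=Y^\top Y/n$. Split $y_j=y_j'+y_j''$, where $y_j'$ is the projection onto the eigenvectors of $S$ with eigenvalue greater than $\|y_j\|^2/\sqrt D$. Then

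$$
y_j'=S^{1/2}\tilde y_j\ \text{ for some }\tilde y_j\text{ with }\|\tilde y_j\|^2\le\sqrt D,\qquad y_j''^\top Sy_j''\le\|y_j\|^4/\sqrt D .
$$

For the part with $y_j'$, apply (A.2) with $\phi_i=u_i\otimes S^{1/2}y_i$ and $\psi_j=a_j\otimes\tilde y_j$. Since $\sum_iy_i^\top Sy_i=\|YY^\top\|_F^2/n\le\omega^2$, this part is $O(D^{3/4}\sqrt\nu\,\omega^2)$.

For the part with $y_j''$, use $|W_{ij}|\le W_{ij}+2q$. By (A.1) and (A.2),

$$
\sum|W_{ij}|\langle u_i,a_j\rangle^2\le3D\omega^2,
$$

$$
\sum|W_{ij}|\langle y_i,y_j''\rangle^2\le\|W\|s^2+2D\sum_jy_j''^\top Sy_j''=O(\sqrt D\,s^2).
$$

By Cauchy–Schwarz, this part is $O(D^{3/4}\omega s)$.

**Conclusion.** Combining these estimates with (A.4) and $D\ge C\nu^2$,

$$
\Big|\sum W_{ij}E_{ij}^2\Big|\le\frac D5\omega^2+O\big(\nu\sqrt D+\sqrt\nu\,D^{3/4}\big)(\omega^2+\zeta^2)\le\frac D2\omega^2+\frac D4\zeta^2 .
$$

Since $D\omega^2=q\|E\|_F^2$, we obtain $q\|E\|_F^2\le2\sum B_{ij}E_{ij}^2+D\zeta^2/2$. The degree bound in (A.1) completes the proof. ∎

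*Proof of Lemma 5.2.* A sum of independent variables in $[0,2]$ with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/6}$. For (i), take $\mu=2m\bar p_{ab}$. For (ii), take $\mu=4m^2\kappa\sigma\bar p_{ab}$, which is valid because

$$
\sum_{I_a\times I_b}M_{ij}^2=|I_a||I_b|\operatorname{tr}(\Sigma_a\Sigma_b)\le4m^2\kappa\sigma .
$$

If $\bar p_{ab}=0$, there is nothing to prove. Otherwise both values of $\mu$ are at least $mp\ge C\log d$, since $\kappa\sigma\ge1/r$ and $m\ge r$.

For (iii), generate $\Omega$ from independent uniform variables, observing $\{i,j\}$ when its variable lies in $[0,p_{ij}]$. By Assumption 2(a), we can give the patches containing $i$ and $j$ disjoint subintervals of $[0,p_{ij}]$, of lengths $q_e$. This produces edge-disjoint graphs $\Omega_e\subseteq\Omega$, where $\Omega_e$ is distributed as $G(|I_e|,q_e)$.

The second moment matrix of a patch is a convex combination of matrices $\Sigma_a$, so Theorem A.1 applies to each $\Omega_e$. In particular, all degrees are positive. Summing over the patches gives

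$$
m^2\sum_eq_e\delta_e^2\le\sum_eq_e\|E_{I_e\times I_e}\|_F^2\le2\sum_\Omega E_{ij}^2+\sum_i\deg(i)E_{ii}^2\le2F .
$$

There are at most $3d^2$ events in total, each failing with probability at most $d^{-10}$. A union bound completes the proof. ∎
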